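# On the Exact Speed of Stochastic CART Split Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The second step of the stochastic CART search of Ispány and Krasznahorkay (2006) is a Metropolis-Hastings chain that assigns one of $k$ splits to each of the $\ell$ internal nodes of a fixed tree. Their bound on its mixing time has order $\ell^3\log k$. We prove that for the misclassification, Gini and entropy losses the mixing time is $(1-1/k)\,\ell\log(\ell\min\{k,\ell\})+O(\ell)$, for every data distribution, tree and starting state. If $k=o(\ell)$, the limiting convergence profile does not depend on the data either. The leading term survives cooling to inverse temperature $(2-\delta)\log\log\ell$, and an example shows that the constant 2 is optimal. A second example shows that the formula fails for general bounded risk functions.

**Zusammenfassung:** Der zweite Schritt der stochastischen CART-Suche ordnet jedem der $\ell$ inneren Knoten eines festen Baumes eine von $k$ Teilungsregeln zu. Für die drei üblichen Verlustfunktionen bestimmen wir die Mischzeit dieser Kette bis auf $O(\ell)$ Schritte. Zwei Beispiele zeigen die Grenzen des Ergebnisses bei tiefer Temperatur und bei allgemeinen beschränkten Risikofunktionen.

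**Keywords:** Decision Trees, MCMC Methods, Cutoff, Relative Entropy.

## 1 Introduction

A decision tree classifies an observation by passing it through a sequence of splits. The CART method of Breiman et al. (1984) selects the splits greedily, whereas Chipman et al. (1998) explore a posterior distribution on trees by a Markov chain. Mixing and hitting times of such Bayesian samplers are studied by Ronen et al. (2022), Kim and Ročková (2023) and Tan et al. (2024).

Ispány and Krasznahorkay (2006) proposed a stochastic search for the Gibbs distribution of the CART risk. Its first step changes the shape of the tree. Its second step, our subject, keeps the shape and updates the splits by a Metropolis-Hastings (MH) chain. For $\ell$ internal nodes, $k$ admissible splits and a risk of range $C_R\le 1/2$, their Theorem 3 bounds the mixing time by

$$2\exp\{2C_R\}\,\ell^2(\ell\log k+\log\varepsilon^{-1}+C_R).$$

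We ask how far this can be improved.

General theory gives a partial answer. The perturbation argument of Holley and Stroock (1987), applied to the modified logarithmic Sobolev inequality (Bobkov and Tetali, 2006), gives an upper bound of order $e^{C_R}\ell\log(\ell\log k)$. It does not identify the constant, and the range of the risk enters as a factor. For constant risk the chain is the random walk on a Hamming graph, whose sharp asymptotics are due to Diaconis et al. (1990) and Hora (1997). The $\Omega(\ell\log\ell)$ lower bound of Hayes and Sinclair (2007) and the cutoff theorems of Lubetzky and Sly (2014) concern interactions of bounded degree. They do not cover the CART risk, where all nodes on a path from the root interact and one split can change the risk by its whole range.

Our main result is that, for a class of losses containing the three usual ones, the mixing time is within $O(\ell)$ of

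$$n_*:=\Big(1-\frac1k\Big)\,\ell\,\log\big(\ell\min\{k,\ell\}\big).\tag{1}$$

Both the lower and the upper bound hold for every data distribution, tree and starting state. For $k=o(\ell)$ we also find the limiting profile. At inverse temperature $\beta\ge1$ the error is $O(\beta e^{\beta/2}\ell)$, so the exponential cost of cooling is additive. Two examples mark the limits of these results. Cutoff can fail once $\beta\ge2\log\log\ell$. For arbitrary risk functions with the same range, the exponential cost is multiplicative.

The proof compares the chain with a tilted, time-dependent product measure by the relative entropy method of Yau (1991). Gonçalves et al. (2021) combined this method with a logarithmic Sobolev inequality to find the profile of an exclusion process, and we follow that strategy. The input specific to trees is a bound on the influence of the nodes that carry their initial split. It is a non-equilibrium relative of the fact that the total influence of a Boolean decision tree is at most the logarithm of its size (see O'Donnell and Servedio, 2007).

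Section 2 proves a continuity property of the risk. Section 3 defines the chain and proves the influence bound. Section 4 contains the entropy estimates, and Section 5 the theorems and examples. Section 6 lists what remains open.

## 2 Decision Trees and Their Risk

Let $(\boldsymbol X,Y)$ have an arbitrary distribution on $\mathcal X\times\{0,1\}$, for instance the empirical distribution of a learning data set. Let $T$ be a binary tree with $\ell\ge2$ internal nodes and $\ell+1$ leaves. The admissible splits are measurable sets $A_1,\dots,A_k\subseteq\mathcal X$, where $k\ge2$.

A configuration $S$ assigns an index $S(v)\in\{1,\dots,k\}$ to each internal node $v$. A point $\boldsymbol x$ arriving at $v$ goes left if $\boldsymbol x\in A_{S(v)}$, and right otherwise. We write $u_S(\boldsymbol x)$ for the leaf it reaches, and $\mathcal S_T$ for the set of all $k^\ell$ configurations.

Put $\psi(h):=h\log(e/h)$ and $\psi(0):=0$. This function is increasing and concave on $[0,1]$, and

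$$\psi(h)\le yh+e^{-y}\qquad\text{for all }y\ge0.\tag{2}$$

**Definition 1.** *Let $\varphi:[0,1]\to[0,1/2]$ be concave, with $\varphi(p)=\varphi(1-p)$ and $\varphi\le L\psi$ for a constant $L$. The CART risk with loss $\varphi$ is*

$$R(S):=\sum_u m_u\,\varphi(p_u),\qquad m_u:=\mathbb P(u_S(\boldsymbol X)=u),\quad p_u:=\mathbb P(Y=1\mid u_S(\boldsymbol X)=u),$$

*where the sum runs over the leaves with $m_u>0$.*

The usual losses are $\min\{p,1-p\}$, $2p(1-p)$ and $-[p\log p+(1-p)\log(1-p)]/(2\log2)$. All three satisfy the definition with $L=2$, and have $\varphi(1/2)=1/2$.

**Lemma 1.** *If $\delta=\mathbb P(u_S(\boldsymbol X)\ne u_{S'}(\boldsymbol X))$, then $|R(S)-R(S')|\le(2L+1)\psi(\delta)$.*

*Proof.* Since $\varphi$ is concave and $\varphi(0)=0$, it is subadditive. With symmetry this gives $|\varphi(p)-\varphi(p')|\le\varphi(|p-p'|)$.

Let $m_u-d_u$ be the probability that both configurations send $\boldsymbol X$ to $u$. Let $p_u^0$ be the conditional probability of $Y=1$ on this event, with $p_u^0:=p_u$ if the event is null. Then $\sum_ud_u=\delta$ and $|p_u-p_u^0|\le d_u/m_u$. For $R_0:=\sum_u(m_u-d_u)\varphi(p_u^0)$, Jensen's inequality gives

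$$|R(S)-R_0|\le\sum_u\big(Lm_u\psi(d_u/m_u)+d_u/2\big)\le(L+1/2)\,\psi(\delta).$$

The number $R_0$ is symmetric in $S$ and $S'$, so the same bound holds for $S'$. $\square$

## 3 Metropolis-Hastings Algorithm on Split Configurations

For $\beta\ge1$ let $\pi(S)$ be proportional to $\exp\{-\beta R(S)\}$. Let $\mu$ be uniform on $\mathcal S_T$, and put $w:=\pi/\mu$ and $\gamma:=e^{-\beta/2}$. Since $0\le R\le1/2$, we have $\min w/\max w\ge\gamma$ and $\gamma\le w\le1/\gamma$.

Throughout, $a\lesssim b$ means $a\le e^{c\beta}b$ with $c$ depending only on $L$. This notation absorbs constants and fixed powers of $\beta$ and $1/\gamma$.

Let $S^{v,j}$ be $S$ with the split at $v$ replaced by $j$. The MH kernel is

$$K(S,S^{v,j}):=\frac{\alpha(S,S^{v,j})}{2\ell(k-1)}\quad(j\ne S(v)),\qquad\alpha(S,S'):=\min\Big\{1,\frac{\pi(S')}{\pi(S)}\Big\}\ge\gamma,$$

with the remaining mass on the diagonal. For $\beta=1$ this is the chain of Ispány and Krasznahorkay (2006).

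We also use a continuous-time version $\xi_t$. Each internal node has an independent Poisson clock of rate 1. When the clock of $v$ rings, we draw $j$ uniformly from $\{1,\dots,k\}$ and $U$ uniformly from $[0,1]$. We move from $S$ to $S^{v,j}$ if $U\le\alpha(S,S^{v,j})$. The generator $\mathcal L$ of this process satisfies

$$K=I+\mathcal L/M,\qquad M:=2\ell(1-1/k).$$

The *free chain* $\eta_t$, with generator $\mathcal L_0$, accepts every proposal.

Start both processes from $S_0$, and denote the laws of $\xi_t$ and $\eta_t$ by $P_t$ and $\mu_t$. Let $\mathcal O(S):=\{v:S(v)=S_0(v)\}$. For $t>0$ the law $\mu_t$ is a product measure with density

$$g_t(S):=\frac{\mu_t(S)}{\mu(S)}=\frac{(1-e^{-t})^\ell}{(1-\theta_t)^{|\mathcal O(S)|}},\qquad\theta_t:=\frac{ke^{-t}}{1+(k-1)e^{-t}}\le\min\{1,ke^{-t}\}.\tag{3}$$

Put

$$m:=\max\{1,\ell/k\},\qquad t_*:=\log\ell-\tfrac12\log m,\qquad N(t):=e+\ell e^{-t}+\ell/k.$$

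Then $n_*=Mt_*$, $\frac12\log\ell\le t_*\le\log\ell$ and $\mathbb E|\mathcal O(\eta_t)|\le N(t)$.

Write $\|\cdot\|$ for variation distance. The free chain is uniform once every clock has rung, so $\|\mu_t-\mu\|\le\ell e^{-t}$. Also $\mathbb E_\mu g_t^2=(1+(k-1)e^{-2t})^\ell$. The first fact for $k>\ell$, and the second with the Cauchy-Schwarz inequality for $k\le\ell$, give

$$\|\mu_{t_*+s}-\mu\|\le e^{-s},\qquad s\ge0.\tag{4}$$

The influence of the nodes carrying their initial split is

$$J(S):=\sum_{v\in\mathcal O(S)}\frac1k\sum_{j=1}^k|R(S^{v,j})-R(S)|.$$

The next lemma is the only place where the tree structure is used.

**Lemma 2.** *For a CART risk, $t>0$ and $y\ge0$,*

$$\mathbb EJ(\xi_t)-(2L+1)e^{-y}\,\mathbb E|\mathcal O(\xi_t)|\lesssim\frac{y\log N(t)}{\min\{t,1\}}.$$

*The same holds with $\eta_t$ in place of $\xi_t$.*

*Proof.* Fix a point $\boldsymbol x$. Write $v\prec u$ if the internal node $v$ is an ancestor of the leaf $u$. In that case let $q_{u,v}$ be the fraction of the $k$ splits that, placed at $v$, send $\boldsymbol x$ away from $u$. Define

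$$W(S):=\sum_{v\in\mathcal O(S),\ v\prec u}q_{u,v},\qquad u=u_S(\boldsymbol x).$$

Thus $W(S)$ is the sum over $v\in\mathcal O(S)$ of the probability that resampling $S(v)$ changes the leaf of $\boldsymbol x$. By Lemma 1 and (2), it suffices to prove, uniformly in $\boldsymbol x$, that

$$\mathbb EW(\xi_t)\lesssim\log N(t)/\min\{t,1\}.\tag{5}$$

Call a ring *sure* if its mark satisfies $U\le\gamma$. Sure rings are always accepted. We define two events in terms of the clock and marks of $v$ during $[0,t]$.

Let $B_{u,v}$ be the event that $v$ has rung, and that its last ring is sure and proposes a split sending $\boldsymbol x$ away from $u$. Its probability is $\gamma(1-e^{-t})q_{u,v}$. On this event $u_{\xi_t}(\boldsymbol x)\ne u$.

Let $C_v$ be the event that $v$ has no sure ring, or that $S_0(v)$ is proposed at or after its last sure ring. Then $v\in\mathcal O(\xi_t)$ implies $C_v$. Counting rings backwards from $t$ gives

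$$\mathbb P(C_v)\le e^{-\gamma t}+\frac1k\sum_{i\ge1}(1-\gamma)^{i-1}=e^{-\gamma t}+\frac1{\gamma k}.$$

For $\lambda>0$ and $q\in[0,1]$ we have $e^{\lambda q}\le1+q(e^\lambda-1)$. Therefore

$$e^{\lambda W(\xi_t)}\le\sum_u\prod_{v\prec u}\Big(1-\mathbf 1_{B_{u,v}}+q_{u,v}(e^\lambda-1)\mathbf 1_{C_v}\Big).$$

The factors of each product are independent. Let $b$ be any upper bound for $\mathbb P(C_v)$, and take $\lambda=\log(1+\gamma(1-e^{-t})/b)$. Then each factor has mean at most 1. There are $\ell+1$ leaves, so Jensen's inequality gives

$$\mathbb EW(\xi_t)\le\log(\ell+1)/\lambda.$$

If $t\le\frac12\log\ell$ or $k\le\sqrt\ell$, then $N(t)\ge\sqrt\ell$, and $b=1$ gives (5). Otherwise take $b=2\gamma^{-1}\ell^{-\gamma/2}$. With $a:=\gamma^2(1-e^{-t})/2\le1$, concavity gives

$$\lambda=\log(1+a\ell^{\gamma/2})\ge a\log(1+\ell^{\gamma/2})\ge\tfrac12a\gamma\log\ell,$$

and (5) follows again. The argument applies unchanged to $\eta_t$. $\square$

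## 4 Mixing Time and Relative Entropy

The distance $\Delta_{S_0}(n):=\|K^n(S_0,\cdot)-\pi\|$ is non-increasing in $n$. The mixing times are

$$\tau_{S_0}(\varepsilon):=\min\{n:\Delta_{S_0}(n)\le\varepsilon\},\qquad\tau(\varepsilon):=\max_{S_0}\tau_{S_0}(\varepsilon).$$

A sequence of chains has *cutoff* if $\tau(\varepsilon)/\tau(1/2)\to1$ for every $\varepsilon\in(0,1)$. Lemmas 3 and 4 below hold for any function $R:\mathcal S_T\to[0,1/2]$.

**Lemma 3.** *There is an absolute constant $c_0$ such that, for all $n,n'\ge1$,*

$$K^n(S_0,\cdot)\le c_0P_{n/M},\qquad\Delta_{S_0}(n+n')\le c_0\|P_{n/M}-\pi\|+c_0e^{-\gamma n'/M}.$$

*Proof.* The matrix $2K-I$ is stochastic. The kernels $K^n$ and $e^{n\mathcal L/M}$ are mixtures of its powers, with binomial$(n,1/2)$ and Poisson$(n/2)$ weights respectively. The ratio of the $i$th weights is

$$\mathbb P(\mathrm{Poisson}(n/2)=n-i)\big/\mathbb P(\mathrm{Poisson}(n)=n),$$

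which is bounded by Stirling's formula. This proves the first claim.

The generator $\mathcal L_0$ has spectral gap 1. The Dirichlet form of $\mathcal L$ is at least $\min w$ times that of $\mathcal L_0$, and $\mathrm{Var}_\pi\le\max w\cdot\mathrm{Var}_\mu$. Hence the nontrivial eigenvalues of $K$ lie in $[0,1-\gamma/M]$. The measure $\min\{K^n(S_0,\cdot),c_0\pi\}$ has mass at least $1-c_0\|P_{n/M}-\pi\|$ and density at most $c_0$. Applying the $L^2(\pi)$ contraction to it for $n'$ steps proves the second claim. $\square$

We use the following standard facts (Boucheron et al., 2013, Chapter 4). Let $D$ denote relative entropy, and put $B(a,b):=a\log(a/b)-a+b\ge0$. For a probability measure $\sigma$ and $f>0$,

$$\mathrm{Ent}_\sigma f:=\mathbb E_\sigma[f\log(f/\mathbb E_\sigma f)]=\min_{b>0}\mathbb E_\sigma B(f,b).\tag{6}$$

If $\sigma$ is a product measure, then $\mathrm{Ent}_\sigma f\le\sum_v\mathbb E_\sigma\mathrm{Ent}_vf$, where $\mathrm{Ent}_v$ is taken in coordinate $v$ with the others fixed. For every function $F$ and event $A$,

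$$\mathbb E_PF\le D(P\|\sigma)+\log\mathbb E_\sigma e^F,\qquad P(A)\le\frac{D(P\|\sigma)+\log2}{\log(1/\sigma(A))}.\tag{7}$$

Finally, Pinsker's inequality states that $2\|P-\sigma\|^2\le D(P\|\sigma)$.

We compare $P_t$ with the free law tilted by the risk. Define

$$Z_t:=\mathbb E_{\mu_t}w=\mathbb E_\pi g_t,\qquad\nu_t:=\frac{g_t\pi}{Z_t},\qquad H(t):=D(P_t\|\nu_t),\qquad G(t):=H(t)-\log Z_t.$$

The bounds on $w$ give

$$|\log Z_t|\le\beta/2,\qquad D(P_t\|\mu_t)\le H(t)+\beta/2,\qquad|\log Z_t|+\|\nu_t-\pi\|\lesssim\|\mu_t-\mu\|.\tag{8}$$

The rejection rate at the nodes carrying their initial split is

$$\rho(S):=\sum_{v\in\mathcal O(S)}\frac1k\sum_j\big(1-\alpha(S,S^{v,j})\big)\le\min\{|\mathcal O(S)|,\ \beta J(S)\}.$$

**Lemma 4.** *For $0<t\le1/\ell$ we have $G(t)\le1+\beta/2$. For all $t>0$,*

$$G'(t)\le-\gamma H(t)+\theta_t\,\mathbb E\rho(\xi_t).$$

*Proof.* Entrywise, $0\le\mathcal L+\ell I\le\mathcal L_0+2\ell I$, so $P_t\le e^{\ell t}\mu_t$. Since $G(t)=D(P_t\|\mu_t)-\mathbb E_{P_t}\log w$, the first claim follows.

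Write $g=g_t$ and $f=P_t/(g\pi)$, so that $G=\mathbb E_{P_t}\log f$. Since $\partial_tg=\mathcal L_0g$,

$$G'=\mathbb E_\pi[gf\,\mathcal L\log f]-\mathbb E_\pi[f\,\mathcal L_0g].$$

Now use $a\log(b/a)=b-a-B(a,b)$ and the reversibility relation $\mathbb E_\pi[g\mathcal Lf]=\mathbb E_\pi[f\mathcal Lg]$. We obtain

$$G'=-\mathcal E+\mathbb E_{P_t}\Big[\frac{(\mathcal L-\mathcal L_0)g}{g}\Big],$$

where

$$\mathcal E:=\frac1k\sum_{S,v,j}\mu_t(S)\min\{w(S),w(S^{v,j})\}\,B\big(f(S),f(S^{v,j})\big).$$

For fixed $v$ and $j$, the value $f(S^{v,j})$ does not depend on $S(v)$. We apply (6) in coordinate $v$, then the product inequality, and then (6) again:

$$\mathcal E\ge\min w\sum_v\mathbb E_{\mu_t}\mathrm{Ent}_vf\ge\min w\cdot\mathrm{Ent}_{\mu_t}f\ge\frac{\min w}{\max w}\,Z_t\,\mathrm{Ent}_{\nu_t}f\ge\gamma H(t).$$

For the other term,

$$\frac{(\mathcal L-\mathcal L_0)g}{g}(S)=\frac1k\sum_{v,j}\big(1-\alpha(S,S^{v,j})\big)\Big(1-\frac{g(S^{v,j})}{g(S)}\Big).$$

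By (3), the last factor is at most $\theta_t$ for $v\in\mathcal O(S)$, and at most 0 otherwise. $\square$

Put $\Theta(t):=\theta_t\log^2N(t)$ and $s_-:=\max\{-s,0\}$. We shall need the bounds

$$\Theta(t_*+s)\lesssim(1+s_-)^2e^{-s}m^{-1/4}\quad\text{if }k\le\ell,\qquad\Theta(t_*+s)\lesssim(1+s_-)^2\quad\text{for all }k.\tag{9}$$

Indeed, $N(t_*+s)\le5me^{s_-}$, and $\theta_{t_*+s}\le e^{-s}m^{-1/2}$ when $k\le\ell$. This gives the first bound. The second follows from $\theta_t\le1$ if $m\le e^{4s_-}$, and from the first bound otherwise.

**Lemma 5.** *For a CART risk and all $t=t_*+s>0$,*

$$G'(t)+\frac\gamma2H(t)\lesssim\frac{\Theta(t)}{\min\{t,1\}},\tag{10}$$

$$H(t)\lesssim|\log Z_t|+e^{-\gamma t/2}\log^3\ell+\int_0^te^{-\gamma(t-r)/2}\big(|\log Z_r|+\Theta(r)\big)\,dr,\tag{11}$$

$$H(t)\lesssim(1+s_-)^3.\tag{12}$$

*Proof.* Under $\mu_t$ the count $|\mathcal O|$ is binomial with mean at most $N(t)$. Hence (7) and (8) give

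$$\mathbb E|\mathcal O(\xi_t)|\le H(t)+\beta/2+2N(t).\tag{13}$$

Apply Lemma 2 with $y=\log\big(2(2L+1)\beta N(t)/\gamma\big)\lesssim\log N(t)$. Together with $\rho\le\beta J$ and (13), it gives

$$\mathbb E\rho(\xi_t)-\frac\gamma2H(t)\lesssim\frac{\log^2N(t)}{\min\{t,1\}}.$$

Lemma 4 and $\theta_t\le1$ now yield (10).

For $t\le1/\ell$, (11) follows from the first claim of Lemma 4. For larger $t$, substitute $H=G+\log Z$ in (10), multiply by $e^{\gamma t/2}$ and integrate from $1/\ell$. The times in $[1/\ell,1]$ contribute $\lesssim e^{-\gamma t/2}\log^3\ell$ to the resulting bound on $G(t)$, because $\Theta\lesssim\log^2\ell$. This proves (11).

Finally, (12) follows from (11), (8), (9) and $\log\ell\le2(t+s_-)$. $\square$

## 5 Exact Speed of the MH Algorithm

**Theorem 1.** *There is a constant $c$, depending only on $L$, with the following property. For every tree with $\ell\ge2$ internal nodes, every $k\ge2$, every CART risk, every $\beta\ge1$, every starting configuration $S_0$ and every $\varepsilon\in(0,1)$,*

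$$n_*-c\,\ell\Big(\beta+\log\frac1{1-\varepsilon}\Big)\ \le\ \tau_{S_0}(\varepsilon)\ \le\ n_*+c\,\ell\,e^{\beta/2}\Big(\beta+\log\frac1\varepsilon\Big).$$

**Remark 1.** For $\beta=1$ and fixed $\varepsilon$, the mixing time is $n_*+O(\ell)$. If $k\ge\ell$, as is usual when the splitting values come from a learning data set, it equals $2\ell\log\ell+O(\ell)$.

*Proof.* We begin with the lower bound. Let $n\ge1$ and $t=n/M=t_*-s$ with $s\ge0$. Under $\mu_t$ the count $|\mathcal O|$ is binomial with mean $\ell/k+a$, where

$$a:=\ell(1-1/k)e^{-t}\ge\tfrac12\sqrt m\,e^s.$$

Let $A:=\{S:|\mathcal O(S)|\le\ell/k+a/2\}$. The Chernoff and Chebyshev inequalities give

$$\mu_t(A)\le\exp\Big\{-\frac{a^2}{8(m+a)}\Big\}\le\exp\{-e^s/64\},\qquad\pi(A^c)\le\frac{4m}{\gamma a^2}\lesssim e^{-2s}.$$

By (7), (8) and (12), $P_t(A)\lesssim(1+s)^3e^{-s}$. Lemma 3 then gives

$$1-\Delta_{S_0}(n)\le K^n(S_0,A)+\pi(A^c)\lesssim e^{-s/2}.$$

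Thus $\Delta_{S_0}(n)>\varepsilon$ whenever $s$ exceeds a constant multiple of $\beta+\log(1/(1-\varepsilon))$. This proves the lower bound.

For the upper bound let $t=t_*+s$ with $s\ge0$. We claim that

$$G'(t)+\frac\gamma2H(t)\lesssim e^{-\gamma s}.\tag{14}$$

For $k\le\ell$ this follows from (9) and (10). For $k>\ell$ put $z(t):=\mathbb E|\mathcal O(\xi_t)|$. Since $\gamma\le\alpha\le1$,

$$z'\le-\gamma(1-1/k)z+(\ell-z)/k\le-\gamma z+\ell/k.\tag{15}$$

Here $N(t_*)\le5$, so $z(t_*)\lesssim1$ by (12) and (13). Using $\theta_t\le\min\{1,ke^{-t}\}$, we get

$$\theta_tz(t)\le e^{-\gamma s}z(t_*)+\ell e^{-t}/\gamma\lesssim e^{-\gamma s}.$$

Lemma 4 and $\rho\le|\mathcal O|$ now give (14).

By (4) and (8), $|\log Z_t|+\|\nu_t-\pi\|\lesssim e^{-s}$. Also $G(t_*)\lesssim1$ by (12). Integrating (14) from $t_*$ therefore gives $H(t)\lesssim e^{-\gamma s/2}$, and Pinsker's inequality gives

$$\|P_t-\pi\|\lesssim e^{-\gamma s/4}.$$

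Apply Lemma 3 with $s$ and $n'/M$ equal, up to rounding, to a large constant multiple of $\gamma^{-1}(\beta+\log(1/\varepsilon))$. $\square$

Since $n_*\ge\frac12\ell\log\ell$, the theorem has the following consequence.

**Corollary.** *Fix $L$, let $\ell\to\infty$, and suppose that $\beta e^{\beta/2}=o(\log\ell)$. Then every sequence of MH chains with CART risks has cutoff at $n_*$. In particular, this holds if $1\le\beta\le(2-\delta)\log\log\ell$ for a fixed $\delta>0$.*

When there are fewer splits than nodes, we can also determine the distance inside the window of order $\ell$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $L$, $\beta\ge1$ and $s\in\mathbb R$. Let $\ell\to\infty$ with $k/\ell\to0$, and let the trees, CART risks and starting configurations be arbitrary. If*

$$n=(1-1/k)\,\ell\,\big(\log(\ell(k-1))+2s\big)+o(\ell),$$

*then $\Delta_{S_0}(n)\to2\Phi(e^{-s}/2)-1$.*

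*Proof.* We first show that

$$Z_t\to1\quad\text{and}\quad H(t)\to0\qquad\text{whenever }t=t_*+O(1).\tag{16}$$

The symmetry of $\mathcal L_0$ and (3) give

$$Z_t'=\mathbb E_\mu[g_t\mathcal L_0w]=\theta_t\,\mathbb E_{\mu_t}\sum_{v\in\mathcal O(S)}\frac1k\sum_j\big(w(S^{v,j})-w(S)\big).$$

Apply Lemma 2 to the free chain with $y=\log N(t)$. For $t\ge1$ it gives $|Z_t'|\lesssim\theta_t\mathbb EJ(\eta_t)\lesssim\Theta(t)$. Since $Z_\infty=1$ and $m\to\infty$, the first bound in (9) proves the claim about $Z_t$.

Next put $r=t-x$ in (11). The integrand is $O(e^{-\gamma x/2}(1+x)^2)$ and tends to 0 for each fixed $x$. Dominated convergence proves the claim about $H(t)$.

We now compute $\|\nu_t-\pi\|$. Put $\zeta:=(k|\mathcal O|-\ell)/\sqrt{\ell(k-1)}$, which has mean 0 and variance 1 under $\mu$. Suppose that $e^{-t}\sqrt{\ell(k-1)}\to a\in(0,\infty)$. Then $ke^{-t}\to0$, and Taylor expansion of (3) gives

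$$\log g_t=(a+o(1))\zeta-a^2/2+o(1),$$

with non-random error terms. Since $\pi\le\mu/\gamma$, the variables $\zeta$ are tight under $\pi$ and $\mathbb E_\pi g_t^2$ is bounded.

By (16), $\mathbb E_\pi g_t\to1$. Every subsequential limit of $\zeta$ under $\pi$ therefore has moment generating function $e^{a^2/2}$ for all $a>0$, and so is standard normal. For $t=n/M$ we have $a=e^{-s}$, and (16) yields

$$\|P_t-\pi\|=\tfrac12\mathbb E_\pi|g_t/Z_t-1|+o(1)\to2\Phi(a/2)-1.$$

It remains to return to discrete time. Let $n_0:=n-\ell$. By Lemma 3 and (16), the measure $\min\{K^{n_0}(S_0,\cdot),c_0\nu_{n_0/M}\}$ has mass $1-o(1)$ and a density bounded in $L^2(\pi)$. The spectrum of $K$ lies in $[0,1]$, and

$$\sup_{0\le\lambda\le1}|\lambda^{\ell+i}-\lambda^\ell|\le\frac{|i|}{\ell-|i|}\qquad(|i|<\ell).$$

Hence $\|K^{n+i}(S_0,\cdot)-K^n(S_0,\cdot)\|\to0$ uniformly for $|i|\le\ell^{2/3}$. Now $P_t$ is the mean of $K^\Pi(S_0,\cdot)$, where $\Pi$ is Poisson with mean $n=O(\ell\log\ell)$. Thus $\|P_t-K^n(S_0,\cdot)\|\to0$. $\square$

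One two-point data set shows that the restrictions on $\beta$ and $k$ cannot be dropped.

**Example 1.** Let every right son in $T$ be a leaf, and take $k=\lceil\ell^2e^{\beta/2}\rceil$. Let $\boldsymbol X$ be uniform on the two points $(0,\dots,0)$ and $(1,0,\dots,0)$ of $\mathbb R^k$. Put $Y=X_1$ and $A_j=\{\boldsymbol x:x_j\le0\}$, and use any of the three usual losses. Split 1 separates the two points, and every other split sends both to the left. So $R(S)=0$ if some node carries split 1, and $R(S)=1/2$ otherwise.

**Theorem 3.** *The chain of Example 1 has the following properties.*

*(i) For each $\varepsilon\in(0,1/2)$, all $\ell\ge1/\varepsilon$ and all $\beta\ge1$, we have $\tau(\varepsilon)\ge\ell e^{\beta/2}\log(1/(2\varepsilon))$.*

*(ii) If $\ell\to\infty$ and $\beta\ge2\log\log\ell$, there is no cutoff.*

*(iii) Let $\beta=1$, $S_0\equiv1$ and $n=\lfloor2\ell(\log\ell+s)\rfloor$, with $s$ fixed. Then $\Delta_{S_0}(n)$ has a strictly larger limit than for the data with $Y\equiv0$.*

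*Proof.* We have $\pi(R=0)\le\ell/(\gamma k)\le1/\ell$. The chain can leave $\{R=0\}$ only by changing the last node that carries split 1. This has probability at most $\gamma/(2\ell)$ in each step. From a start in this set,

$$\Delta_{S_0}(n)\ge e^{-\gamma n/\ell}-1/\ell,$$

which gives (i).

For (ii) and (iii), modify the chain so that each proposed split is uniform on $\{2,\dots,k\}$. This changes the law of the first $n$ steps by at most $n/(k-1)$. In the modified chain, acceptance does not depend on the proposed value.

Let $\sigma$ be the first step by which every node has accepted a proposal. Given $\sigma\le n$, the state at step $n$ is uniform on $\{2,\dots,k\}^\ell$, and this law is within $1/\ell$ of $\pi$. If $S_0\equiv1$, then $\sigma>n$ means that some node still carries split 1. Hence, for $n=o(k)$,

$$\Delta_{S_0}(n)\le\mathbb P(\sigma>n)+o(1),\qquad\text{with equality up to }o(1)\text{ if }S_0\equiv1.$$

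Only the last node carrying split 1 can reject. So $\sigma$ is at most the time needed to select every node, plus a geometric time of mean $2\ell/\gamma$. In case (ii),

$$\mathbb E\sigma\le2\ell(1+\log\ell+1/\gamma)\le6\ell/\gamma.$$

Markov's inequality gives $\tau(1/2)\le19\ell/\gamma$ for large $\ell$. Comparing this with (i) for a small fixed $\varepsilon$ rules out cutoff.

In case (iii), the last node to be selected rejects its first proposal with probability $1-\gamma$. By the coupon collector limit theorem,

$$\sigma/(2\ell)-\log\ell\ \to\ V+\chi E/\gamma$$

in distribution. Here $V$ is standard Gumbel, $\chi$ is Bernoulli$(1-\gamma)$, $E$ is standard exponential, and the three are independent. For $Y\equiv0$ nothing is rejected, and the same argument gives the limit $V$. Since $\mathbb P(V+\chi E/\gamma>s)>\mathbb P(V>s)$, (iii) follows. $\square$

The canonical paths argument and the perturbation argument of Holley and Stroock use only the range of the risk. Our last result shows that no such argument can prove Theorem 1.

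**Theorem 4.** *Fix $\beta\ge1$ and $\varepsilon\in(0,1)$. Let $\bar\tau$ be the supremum of $\tau(\varepsilon)$ over all functions $R:\mathcal S_T\to[0,1/2]$. As $\ell\to\infty$, uniformly in $k\ge2$,*

$$\frac{1+e^{\beta/2}}2-o(1)\le\frac{\bar\tau}{n_*}\le2e^{\beta/2}+o(1).$$

*Proof.* Inequality (15) holds for any such $R$ and any $k$, and gives $\theta_tz(t)\lesssim\ell e^{-\gamma t}$. By (8), also $|\log Z_t|+\|\nu_t-\pi\|\lesssim\ell e^{-t}$. Integrating the inequality of Lemma 4 gives

$$H(t)\lesssim\ell(1+t)e^{-\gamma t}.$$

Thus $\|P_t-\pi\|\to0$ for $t=(1+\delta)\gamma^{-1}\log\ell+O(1)$ and any fixed $\delta>0$. Lemma 3 and $\log\ell\le2t_*$ give the upper bound.

For the lower bound, let $R(S)=1/2$ if $|\mathcal O(S)|$ is odd, and $R(S)=0$ otherwise. Then $|\mathcal O(\xi_t)|$ is a time change of the free count $F_r:=|\mathcal O(\eta_r)|$, slowed by the factor $1/\gamma$ at even values. Free time $t$ corresponds to actual time

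$$\frac{\gamma^{-1}+1}2\,t+\frac{\gamma^{-1}-1}2\int_0^t(-1)^{F_r}\,dr.\tag{17}$$

Take $t=(1-\delta)t_*$ with $\delta\in(0,1)$ fixed, and let $0\le r\le r'-1\le t-1$. Let $p$ be the probability that a given node belongs to exactly one of $\mathcal O(\eta_r)$ and $\mathcal O(\eta_{r'})$. Then $e^{-t}/4\le p\le1-e^{-t}$. By independence of the nodes,

$$\big|\mathbb E(-1)^{F_r+F_{r'}}\big|=|1-2p|^\ell\le\exp\{-\ell e^{-t}/2\}\to0.$$

So the integral in (17) has second moment $o(t^2)$.

The martingale $e^r(F_r-\ell/k)$ starts at a value of at least $\ell/2$. Its variance at time $t$ is at most $e^{2t}(\ell/k+\ell e^{-t})=o(\ell^2)$. By Doob's inequality, with probability $1-o(1)$ the free chain stays in

$$A:=\{S:|\mathcal O(S)|\ge\ell/k+\ell e^{-t}/4\}$$

until time $t$. Chebyshev's inequality gives $\pi(A)\le16e^{2t}/(\gamma k\ell)\to0$.

By (17), $P_r(A^c)\to0$ uniformly for $r\le(1-\delta)^2t_*(1+\gamma^{-1})/2$. Lemma 3 transfers this to discrete time. Since $\delta$ is arbitrary, the lower bound follows. $\square$

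## 6 Conclusions

For the usual losses, the split step of stochastic CART search mixes in $n_*+O(\ell)$ steps. No choice of data, tree or starting state changes the leading term (1). This is a property of decision trees: at $\beta=1$, a general risk of range $1/2$ can take about $1.32$ times as long. The leading term persists under cooling up to $\beta\sim2\log\log\ell$, and this threshold is sharp to first order.

These results concern sampling. At $\beta=1$ each configuration has stationary probability at most $e^{1/2}k^{-\ell}$, so mixing does not by itself locate a minimizer of the risk. We have not treated the step that changes the shape of the tree.

Two questions remain open. The error term of Theorem 1 and the lower bound of Theorem 3(i) differ by a factor $\beta$. We also do not know which limit profiles occur when $k$ and $\ell$ have the same order.

## References

Bobkov, S. G., and Tetali, P. (2006). Modified logarithmic Sobolev inequalities in discrete settings. *Journal of Theoretical Probability*, *19*, 289-336.

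Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. (1984). *Classification and Regression Trees*. Belmont: Wadsworth.

Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. *Journal of the American Statistical Association*, *93*, 935-960.

Diaconis, P., Graham, R. L., and Morrison, J. A. (1990). Asymptotic analysis of a random walk on a hypercube with many dimensions. *Random Structures and Algorithms*, *1*, 51-72.

Gonçalves, P., Jara, M., Marinho, R., and Menezes, O. (2021). Sharp convergence to equilibrium for the SSEP with reservoirs. arXiv preprint.

Hayes, T. P., and Sinclair, A. (2007). A general lower bound for mixing of single-site dynamics on graphs. *Annals of Applied Probability*, *17*, 931-952.

Holley, R., and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, *46*, 1159-1194.

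Hora, A. (1997). The cut-off phenomenon for random walks on Hamming graphs with variable growth conditions. *Publications of the Research Institute for Mathematical Sciences*, *33*, 695-710.

Ispány, M., and Krasznahorkay, I. (2006). On speed of stochastic CART model search. *Austrian Journal of Statistics*, *35*(4).

Kim, J., and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Lubetzky, E., and Sly, A. (2014). Cutoff for general spin systems with arbitrary boundary conditions. *Communications on Pure and Applied Mathematics*, *67*, 982-1027.

O'Donnell, R., and Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, *37*, 827-844.

Ronen, O., Saarinen, T., Tan, Y. S., Duncan, J., and Yu, B. (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

Tan, Y. S., Ronen, O., Saarinen, T., and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

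Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg-Landau models. *Letters in Mathematical Physics*, *22*, 63-80.
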